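# Sorted Contrastive Learning: One Positive Matches the True-Negative Guarantee for Balanced Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A contrastive loss whose negatives come from other classes bounds the downstream classification loss, but sampling such negatives requires labels. Debiased contrastive learning approximates this ideal loss using additional positives. We show that its downstream guarantee can be obtained without approximating it. We assume $C$ equally likely latent classes, with $C$ known, and positive pairs that are conditionally independent given their class. Our *sorted contrastive loss* uses only these pairs and is convex in the similarity scores. For every bounded encoder and every temperature, its population value lies between the $C$-way supervised loss and the asymptotic ideal loss with weight $C-1$. Both inequalities have coefficient one and no remainder. For $K$-way tasks with $K<C$, a variant gives the same result with weight $2(K-1)$. The required batch size is quadratic in the inverse temperature, whereas the debiased loss can prefer a constant encoder unless it has exponentially many positives. We derive generalization bounds and, for linear encoders without a rank constraint, a polynomial-time algorithm.

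## 1 Introduction

Contrastive methods train an encoder $f$ through the scores $s(x,x')=f(x)^\top f(x')$. Given an anchor $x$, a positive $x^+$ and negatives $x_i^-$, they minimize

$$
\mathbb E\,\log\Big(1+\sum_{i=1}^N e^{s(x,x_i^-)-s(x,x^+)}\Big). \tag{1}
$$

Without labels, some negatives belong to the anchor's class. Chuang et al. [6] call this *sampling bias*, and ask how far an unsupervised learner can close the gap to the ideal objective, which uses true negatives. Their analysis explains the value of that objective: its asymptotic form $\widetilde L^N_{\rm Unbiased}$ bounds the supervised loss. Its minimizer $\hat f$ over any function class $\mathcal F$ therefore satisfies

$$
L_{\rm Sup}(\hat f)\le \inf_{f\in\mathcal F}\widetilde L^N_{\rm Unbiased}(f). \tag{2}
$$

This guarantee asks only that some encoder separate the classes. The encoder may vary widely within each class. The standard loss penalizes such variation, an obstacle identified by Arora et al. [2].

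The debiased loss of [6] estimates the ideal objective by subtracting an average over $M$ positives, with error $O(N^{-1/2}+M^{-1/2})$ at a fixed temperature. At low temperature this subtraction is unstable, because a small quantity is estimated as the difference of two large ones.

We prove that, for balanced classes, (2) can be achieved with one positive. Each negative in a training batch has a positive partner of its own. We average the anchor's scores with these two partners, sort the averages into $C$ equal blocks, and use the block means as logits. In the latent class model of [6], the resulting population loss satisfies

$$
L_{\rm Sup}(f)\le L_{\rm Sort}(f)\le \widetilde L^N_{\rm Unbiased}(f)
\qquad\text{for all bounded } f\text{ and all } N\ge C-1 .
$$

Minimizing the middle term gives (2). The blocks need not agree with the true classes, and no separation assumption is made.

Our contributions, all for a known number of balanced classes and conditionally independent positives, are as follows.

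- We construct a label-free loss, convex in the scores, that satisfies these inequalities (Theorem 3). A variant covers $K$-way tasks whenever $N\ge2(K-1)$ (Theorem 4).
- We prove finite-sample guarantees with polynomial dependence on the inverse temperature, and give an efficient algorithm for linear encoders (Theorems 5, 7 and 8).
- We show that the standard and debiased losses can violate (2). We also show that no loss of the anchor's scores with one positive and independent negatives can lie between the mean-classifier loss and the ideal loss (Propositions 1 and 2).

## 2 Related Work

**Downstream Guarantees.** Arora et al. [2] introduced the latent class model. Their comparison with the collision-free loss includes a term for within-class deviation. Later work refined the dependence on the number of negatives [3, 5, 14, 21] and removed conditional independence at the price of extra terms [19, 21]. These bounds are expressed through the standard loss or through within-class variation, and both can be large when the ideal loss is near zero. Awasthi et al. [4] characterize minimizers over unrestricted encoders. Luthra et al. [10] bound the gap between losses with and without true negatives, and their bound vanishes as $C\to\infty$ at a fixed temperature. Finite-negative approximations of the usual losses have constants exponential in the inverse temperature [9, 22]. To our knowledge, no earlier loss attains (2) from positive pairs for all function classes and temperatures.

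**Correcting False Negatives.** The closest work is that of Chuang et al. [6], whose model and benchmark we use. Their subtraction also underlies [16, 20]. Other methods use score ranks to discard or relabel suspected false negatives [7, 23]. Averaging same-class samples on the negative side appears in the block objective of [2]. Our new ingredient is the comparison between sorted pair averages and the ideal loss.

**Sorting and Entropy.** Weighted averages of quantiles are known as spectral risk measures [1]. Our finite-batch estimate is analogous to that of Levy et al. [8] for conditional value at risk. The main proof combines majorization [11], superadditivity of entropy, and the Bethe entropy, whose concavity on the simplex is due to Vontobel [18].

## 3 Setup and the Cost of Sampling Bias

There are $C\ge2$ latent classes with distributions $p_1,\dots,p_C$. Each has probability $\tau^+=1/C$, and $p$ denotes their mixture. A *positive pair* $(x,x^+)$ consists of two independent draws from $p_c$, for a uniformly random class $c$. True negatives for this pair have distribution $p_c^-=\frac1{C-1}\sum_{c'\ne c}p_{c'}$. The supports of the classes may overlap.

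Encoders satisfy $\|f(x)\|^2\le R$, so scores lie in $[-R,R]$. Cosine similarity at temperature $t$ corresponds to $R=1/t$.

We write $L^N_{\rm Biased}$ and $L^N_{\rm Unbiased}$ for (1) with independent negatives from $p$ and from $p_c^-$, respectively. The asymptotic ideal loss with weight $N>0$ is

$$
\widetilde L^N_{\rm Unbiased}(f)=\mathbb E_{c,x,x^+}\log\Big(1+N\,\mathbb E_{x^-\sim p_c^-}\,e^{s(x,x^-)-s(x,x^+)}\Big).
$$

It increases with $N$, and is also denoted $\widetilde L^N_{\rm Debiased}$ in [6].

For $2\le K\le C$, a $K$-way task $\mathcal T$ consists of the anchor's class and $K-1$ other classes, chosen uniformly without replacement. With $\mu_c=\mathbb E_{p_c}f$, the mean classifier has average loss

$$
L^\mu_{{\rm Sup},K}(f)=\mathbb E_{c,x,\mathcal T}\log\sum_{c'\in\mathcal T}e^{f(x)^\top(\mu_{c'}-\mu_c)}.
$$

Using the best linear classifier for each task gives $L_{{\rm Sup},K}\le L^\mu_{{\rm Sup},K}$. Lemma 4 of [6] states that $L^\mu_{{\rm Sup},K}\le\widetilde L^N_{\rm Unbiased}$ for $N\ge K-1$, which implies (2).

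### 3.1 Limits of Existing Corrections

With $n$ samples $u_i\sim p$ and $M$ samples $v_j\sim p_c$, the debiased loss is $\mathbb E\log(1+Ng\,e^{-s(x,x^+)})$, where

$$
g=\max\Big\{\frac1{1-\tau^+}\Big(\frac1n\sum_{i=1}^ne^{s(x,u_i)}-\frac{\tau^+}M\sum_{j=1}^Me^{s(x,v_j)}\Big),\ e^{-R}\Big\}.
$$

Chuang et al. take $n=N$. We allow any $n\ge C$, and also allow their choice $v_1=x^+$.

**Proposition 1.** *Let $N,n\ge C$, $M\ge1$ and*
$$R\ge2\log(4C\min\{n,M\})+65\log(1+N).$$
*There are disjoint balanced classes and an encoder $f$ with $\|f\|^2=R$ and $\widetilde L^N_{\rm Unbiased}(f)\le Ne^{-R/2}$, such that both the biased and the debiased loss strictly prefer a constant encoder to $f$.*

On a class containing just these two encoders, both losses thus select a representation with chance accuracy. The debiased loss can avoid this only if $n$ and $M$ are both exponential in $R$, for fixed $N$ and $C$. This is consistent with [6], whose bounds fix the temperature.

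The next result rules out any repair that only reweights or filters the scores in (1).

**Proposition 2.** *Let $C=2$ and fix $N,\gamma\ge1$. There are disjoint balanced classes and two encoders into the same sphere with the following property. No loss of the form*
$$L(f)=\mathbb E\,\ell\big(s(x,x^+),s(x,u_1),\dots,s(x,u_n)\big),\qquad u_i\overset{\rm iid}\sim p,$$
*satisfies $L^\mu_{{\rm Sup},2}\le L\le\gamma\widetilde L^N_{\rm Unbiased}$ at both encoders, whatever the choice of $n$ and $\ell$.*

## 4 Sorted Contrastive Loss

We use information that the losses in Proposition 2 lack: negatives also come in pairs. Fix an anchor $x$, draw an independent positive pair $(u,u^+)$, and set

$$Z=\tfrac12\big(s(x,u)+s(x,u^+)\big).$$

Let $Q_x:(0,1)\to\mathbb R$ be the nonincreasing quantile function of $Z$. Its *block means* are

$$m_j(x)=C\int_{(j-1)/C}^{j/C}Q_x(v)\,dv,\qquad j=1,\dots,C.$$

The sorted contrastive loss is

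$$
L_{{\rm Sort},C}(f)=\mathbb E_{x,x^+}\Big[\log\sum_{j=1}^Ce^{m_j(x)}-s(x,x^+)\Big]. \tag{3}
$$

It depends only on $C$ and the distribution of positive pairs.

**Theorem 3.** *In the model of Section 3, every encoder satisfies*
$$
L_{{\rm Sup},C}(f)\le L^\mu_{{\rm Sup},C}(f)\le L_{{\rm Sort},C}(f)\le\widetilde L^{C-1}_{\rm Unbiased}(f). \tag{4}
$$
*For every integer $N\ge C-1$, it also satisfies*
$$
L_{{\rm Sort},C}(f)\le L^N_{\rm Unbiased}(f)+R\sqrt{(C-1)/N}. \tag{5}
$$

The last three terms of (4) coincide when $f$ is constant on each class. Hence neither the coefficient one nor the weight $C-1$ can be reduced.

To see why sorting helps, suppose that the anchor scores its own class above all others. The top block is then that class, and $m_1(x)$ is the expected positive score. The two cancel in (3), however much the scores vary within the class.

When classes overlap in score, sorting overestimates the supervised loss, because it groups the largest scores together. Averaging two independent partners reduces this overestimate. The proof expresses both effects as entropies and shows that two partners always suffice to stay below the ideal loss.

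Jensen's inequality also gives $\sum_je^{m_j(x)}\le C\,\mathbb E_{u\sim p}e^{s(x,u)}$. Therefore

$$L_{{\rm Sort},C}(f)\le\lim_{N\to\infty}\big[L^N_{\rm Biased}(f)-\log(N/C)\big].$$

So (3) is also at least as tight as the bound from the shifted standard loss with infinitely many negatives.

### 4.1 Smaller Tasks

Since $L^\mu_{{\rm Sup},K}\le L^\mu_{{\rm Sup},C}$, Theorem 3 covers every task size once $N\ge C-1$. For smaller $N$ we modify the softmax. Let $\phi(w)=-w\log w$ and $\kappa=(K-1)/(C-1)$, and define

$$
\Phi_K(a;m)=\max_{\alpha,\beta}\Big\{(1-\kappa)\big[\alpha a+\phi(\alpha)\big]+\kappa\sum_{j=1}^C\big[\beta_jm_j+\phi(\beta_j)\big]\Big\}. \tag{6}
$$

The maximum is over $\alpha,\beta_j\in[0,1]$ with $(1-\kappa)\alpha+\kappa\sum_j\beta_j=1$. It is attained at $\alpha=\min\{1,\lambda e^a\}$ and $\beta_j=\min\{1,\lambda e^{m_j}\}$, where $\lambda>0$ solves this constraint, a piecewise linear equation. Set

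$$L_{{\rm Sort},K}(f)=\mathbb E\big[\Phi_K(s(x,x^+);m(x))-s(x,x^+)\big].$$

For $K=C$ this is (3).

**Theorem 4.** *In the model of Section 3, for $2\le K<C$ and every encoder,*
$$L^\mu_{{\rm Sup},K}(f)\le L_{{\rm Sort},K}(f)\le\widetilde L^{2(K-1)}_{\rm Unbiased}(f).$$

We do not know whether the factor two in the weight is necessary. Below, $N_K=2(K-1)$ for $K<C$, and $N_C=C-1$.

### 4.2 Finite Batches

Given $n$ independent pairs $(u_i,u_i^+)$, compute block means $\hat m$ from the empirical distribution of their averaged scores. Let $L^n_{{\rm Sort},K}$ be the expectation of the *batch loss* $\Phi_K(s(x,x^+);\hat m)-s(x,x^+)$. In a batch of $n+1$ positive pairs, each anchor can use the other $n$ pairs.

```python
# pos   : score of the anchor with its positive
# s1, s2: scores of the anchor with the two members of n other pairs
m = sort((s1 + s2) / 2).reshape(C, n // C).mean(axis=1)
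sorted_loss = logsumexp(m) - pos
```

*Figure 1: The batch loss for $K=C$, when $C$ divides $n$.*

**Theorem 5.** *The batch loss is convex in the scores. For every encoder with $\|f\|^2\le R$, every $2\le K\le C$ and every $n\ge1$,*
$$\big|L^n_{{\rm Sort},K}(f)-L_{{\rm Sort},K}(f)\big|\le4R\sqrt{K/n}.$$

Accuracy $\varepsilon$ at temperature $t$ thus takes $O(K/(t\varepsilon)^2)$ negative pairs.

### 4.3 Discussion

**Class Distribution:** The inequalities are stable under mild imbalance. For a nonuniform prior $\rho$, draw the class of every pair from $\rho$, and let $p_c^-$ be the $\rho$-weighted mixture of the other classes. The other $K-1$ classes of a task remain uniform.

**Proposition 6.** *If $e^{-\eta}\le C\rho(c)\le e^\eta$ for all $c$, then every encoder with $\|f\|^2\le R$ satisfies*
$$L^\mu_{{\rm Sup},K}(f)-2R\eta\le L_{{\rm Sort},K}(f)\le\widetilde L^{\,e^{2\eta}N_K}_{\rm Unbiased}(f)+2R\eta.$$

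**Positive Distribution:** As in the theory of [6], partners must be conditionally independent given the latent class. Two augmentations of one image are generally dependent given its semantic label. Our results do not cover that case, and we report no experiments.

## 5 Theoretical Analysis: Generalization and Efficient Learning

Let $\mathcal S$ consist of $T$ independent tuples $(x,x^+,\{u_i,u_i^+\}_{i=1}^n)$, and let $\hat f$ minimize the average batch loss over $\mathcal F$. Following [2, 6], let $f_{|\mathcal S}$ list all coordinates of $f$ at all points of $\mathcal S$, and define

$$\mathcal R_{\mathcal S}(\mathcal F)=\mathbb E_\sigma\sup_{f\in\mathcal F}\langle\sigma,f_{|\mathcal S}\rangle,$$

where $\sigma$ has independent uniform signs.

**Theorem 7.** *In the model of Section 3, let $N\ge N_K$. With probability at least $1-\delta$,*
$$
L^\mu_{{\rm Sup},K}(\hat f)\le\inf_{f\in\mathcal F}\widetilde L^N_{\rm Unbiased}(f)+8R\sqrt{\frac Kn}+O\Big(\frac{\sqrt R\,\mathcal R_{\mathcal S}(\mathcal F)}T+R\sqrt{\frac{\log(2/\delta)}T}\Big),
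$$
*where the implied constant is absolute.*

Theorem 5 of [6] has a term of order $M^{-1/2}$ that persists with unlimited data. No such term appears here, although each anchor has a single positive.

Convexity also yields a computational guarantee. Fix a feature map $\psi$ into the unit ball of $\mathbb R^d$, and consider

$$\mathcal F_{\rm lin}=\{f_\Theta=\Theta^{1/2}\psi:\ \Theta\succeq0,\ \|\Theta\|_F\le R\}.$$

**Theorem 8.** *In the model of Section 3, let $N\ge N_K$. Run $T$ steps of projected stochastic subgradient descent on the batch loss, starting from $\Theta=0$, with step size $R/(2\sqrt T)$ and a fresh tuple at each step. The average iterate $\bar\Theta$ satisfies*
$$
\mathbb E\,L^\mu_{{\rm Sup},K}(f_{\bar\Theta})\le\min_{f\in\mathcal F_{\rm lin}}\widetilde L^N_{\rm Unbiased}(f)+8R\sqrt{K/n}+2R/\sqrt T.
$$
*In particular, the remainder can be made at most $\varepsilon$ in time polynomial in $d,C,R$ and $1/\varepsilon$.*

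## 6 Conclusion

For a known number of balanced classes and conditionally independent positives, the downstream guarantee of the ideal contrastive loss is available from positive pairs alone. The sorted loss attains it by lying between the supervised and ideal losses. It need not select the same encoder as the ideal loss. Three questions remain open: (1) whether the factor two for smaller tasks can be removed, (2) what is possible under strong, unknown imbalance, and (3) how the loss behaves with dependent augmentations.

## Broader Impact

This work is theoretical. Equal block sizes encode an assumption of class balance, so performance on rare groups should be measured before the loss is used on imbalanced data.

## References

[1] C. Acerbi. Spectral measures of risk: A coherent representation of subjective risk aversion. *Journal of Banking & Finance*, 2002.

[2] S. Arora, H. Khandeparkar, M. Khodak, O. Plevrakis, N. Saunshi. A theoretical analysis of contrastive unsupervised representation learning. *ICML*, 2019.

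[3] J. Ash, S. Goel, A. Krishnamurthy, D. Misra. Investigating the role of negatives in contrastive representation learning. *AISTATS*, 2022.

[4] P. Awasthi, N. Dikkala, P. Kamath. Do more negative samples necessarily hurt in contrastive learning? *ICML*, 2022.

[5] H. Bao, Y. Nagano, K. Nozawa. On the surrogate gap between contrastive and supervised losses. *ICML*, 2022.

[6] C.-Y. Chuang, J. Robinson, L. Yen-Chen, A. Torralba, S. Jegelka. Debiased contrastive learning. *NeurIPS*, 2020.

[7] T. Huynh, S. Kornblith, M. Walter, M. Maire, M. Khademi. Boosting contrastive self-supervised learning with false negative cancellation. *WACV*, 2022.

[8] D. Levy, Y. Carmon, J. Duchi, A. Sidford. Large-scale methods for distributionally robust optimization. *NeurIPS*, 2020.

[9] Y. Li, X. Wei, T. Yang, Y. Ying. Statistical consistency and generalization of contrastive representation learning. arXiv:2605.02116, 2026.

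[10] A. Luthra, T. Yang, T. Galanti. Self-supervised contrastive learning is approximately supervised contrastive learning. arXiv:2506.04411, 2025.

[11] A. Marshall, I. Olkin, B. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, 2011.

[12] A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

[13] M. Mohri, A. Rostamizadeh, A. Talwalkar. *Foundations of Machine Learning*. MIT Press, 2018.

[14] K. Nozawa, I. Sato. Understanding negative samples in instance discriminative self-supervised representation learning. *NeurIPS*, 2021.

[15] I. Pinelis. Best lower bound on the probability of a binomial exceeding its expectation. *Statistics & Probability Letters*, 2021.

[16] J. Robinson, C.-Y. Chuang, S. Sra, S. Jegelka. Contrastive learning with hard negative samples. *ICLR*, 2021.

[17] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

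[18] P. Vontobel. The Bethe permanent of a nonnegative matrix. *IEEE Transactions on Information Theory*, 2013.

[19] J. Wang, Q. Ma, X. Zhou, G. Hu, H. Li, X. Liu. Internal discrepancy for contrastive learning: Generalization bounds and downstream behaviors. arXiv:2610.32729, 2026.

[20] L. Wang et al. Contrastive learning with negative sampling correction. arXiv:2401.08690, 2024.

[21] Y. Wang, Q. Zhang, Y. Wang, J. Yang, Z. Lin. Chaos is a ladder: A new theoretical understanding of contrastive learning via augmentation overlap. *ICLR*, 2022.

[22] N. Whiteley. Similarity search generalisation in contrastive learning with InfoNCE loss. arXiv:2607.09405, 2026.

[23] M. Wu, M. Mosse, C. Zhuang, D. Yamins, N. Goodman. Conditional negative sampling for contrastive learning of visual representations. *ICLR*, 2021.

## A Proofs of Theoretical Results

### A.1 Proof of Proposition 1

Let class $c$ be uniform on two points $(c,1),(c,2)$. Using $3C$ orthonormal vectors, set

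$$f(c,i)=\sqrt{R/2}\,(e_c+e_{c,i}).$$

The score is $R$ for identical points, $R/2$ for distinct points of one class, and $0$ across classes. Hence $\widetilde L^N_{\rm Unbiased}(f)\le Ne^{-R/2}$. A constant encoder of squared norm $R$ has biased and debiased loss $\log(1+N)$.

Let $U$ count the $u_i$ equal to $x$, and let $V$ count the $v_j$ equal to $x$. Pinelis [15] proved that a $\mathrm{Bin}(n,q)$ variable strictly exceeds its mean with probability at least $1/4$ whenever $\log(4/3)/n\le q<1$. Since $n\ge C$, this gives $\mathbb P(U>n/(2C))\ge1/4$.

Conditionally on $x^+\ne x$, the count $V$ is $\mathrm{Bin}(M,\frac12)$, or $\mathrm{Bin}(M-1,\frac12)$ if $v_1=x^+$. In both cases $V<M/2$ with probability at least $1/4$. By independence, the event

$$E=\{x^+\ne x,\ U>n/(2C),\ V<M/2\}$$

has probability at least $1/32$. Put $b=\min\{n,M\}$. Since $U$ and $V$ are integers, on $E$ we have

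$$\frac Un-\frac V{CM}\ge\frac1{2Cn}+\frac1{2CM}\ge\frac1{2Cb}.$$

As $e^{R/2}\ge4b$, it follows that $g\ge e^R/(2Cb)-e^{R/2}/C\ge e^R/(4Cb)$ on $E$. The integrand of the loss is always nonnegative, so the debiased loss of $f$ is at least

$$\tfrac1{32}\big(R/2-\log(4Cb)\big)>\log(1+N).$$

For the biased loss, the same binomial bound shows that, with probability at least $1/8$, we have $x^+\neq x$ and some negative equals $x$. That loss is therefore at least $R/16>\log(1+N)$. ∎

### A.2 Proof of Proposition 2

Let $k\ge12$ and $\Delta=\log k$, and let class $c\in\{1,2\}$ be uniform on $\{c\}\times[k]$. For a graph on $[k]$ with adjacency matrix $A$, consider

$$
\Delta\begin{pmatrix}\mathbf 1\mathbf 1^\top-A+4I&A\\A&\mathbf 1\mathbf 1^\top-A+4I\end{pmatrix}.
$$

This matrix is positive semidefinite if $\mathbf 1\mathbf 1^\top-2A+4I\succeq0$, as one sees by splitting into vectors $(v,v)$ and $(v,-v)$. For a path, the condition holds because $\|A\|\le2$. For a star centered at $1$, it holds because $\mathbf 1\mathbf 1^\top-2A=vv^\top$ with $v=(-1,1,\dots,1)$. The two matrices are thus Gram matrices of encoders $f_{\rm path}$ and $f_{\rm star}$, with squared norm $5\Delta$.

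Every row of either matrix has one entry $5\Delta$, $k-1$ entries $\Delta$, and $k$ zeros. The negative scores therefore have the same law for every anchor and both encoders. Both graphs have $k-1$ edges, so the positive score also has the same law: it is $5\Delta$ with probability $1/k$, zero with probability $2(k-1)/k^2$, and $\Delta$ otherwise. Consequently $L(f_{\rm star})=L(f_{\rm path})$.

Under $f_{\rm star}$, the anchor is a center with probability $1/k$. Its mean score is then $5\Delta/k$ on its own class and $(k-1)\Delta/k$ on the other. Thus

$$L^\mu_{{\rm Sup},2}(f_{\rm star})\ge\frac{(k-6)\Delta}{k^2}\ge\frac{\log k}{2k}.$$

Under $f_{\rm path}$, every anchor has $\mathbb E_{p_c^-}e^{s(x,x^-)}\le(2e^\Delta+k)/k=3$, and $\mathbb Ee^{-s(x,x^+)}\le3/k$. Hence $\widetilde L^N_{\rm Unbiased}(f_{\rm path})\le9N/k$. The required inequalities are incompatible once $\log k>18\gamma N$. ∎

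### A.3 Proof of Theorem 3

Fix an anchor $x$ and its class, which we label $1$. Let $Y$ be the class of an independent pair $(u,u^+)$, and write

$$X_1=s(x,u),\qquad X_2=s(x,u^+),\qquad Z=(X_1+X_2)/2.$$

Let $\mathbb E_c$ denote expectation given $Y=c$. Under $\mathbb E_c$, the variables $X_1,X_2$ are independent and identically distributed. Define

$$
y_c=\mathbb E_cZ=f(x)^\top\mu_c,\qquad S=\sum_{c\ne1}\mathbb E_ce^{X_1},
$$
$$
\Lambda=\log\sum_je^{m_j},\qquad G(b)=\mathbb E_1\log(e^{X_1}+b).
$$

The positive score has the law of $X_1$ under $\mathbb E_1$. For this anchor, the sorted loss is therefore $\Lambda-y_1$, and the ideal loss with weight $N$ is $G(NS/(C-1))-y_1$. To prove (4), it suffices to show

$$\log\sum_ce^{y_c}\le\Lambda\le G(S). \tag{7}$$

Breaking ties with independent randomness, choose $V$ uniform on $(0,1)$ with $Z=Q_x(V)$ almost surely. The block index $J=\lceil CV\rceil$ is uniform on $[C]$, and $m_j=\mathbb E[Z\mid J=j]$.

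Recall that $y\prec m$ means that the vectors have equal sums and that, for each $k$, the $k$ largest entries of $y$ sum to at most those of $m$. We use three classical facts [11]:

- A symmetric convex function is nondecreasing in this order.
- If $A$ is doubly stochastic, then $Am\prec m$.
- If $y\prec m$, then $y$ is obtained from $m$, up to permutation, by finitely many transfers from a larger entry to a smaller one that do not reverse their order.

**Lemma A.1.** *We have $y\prec m$ and $\sum_{j\ge2}e^{m_j}\le S$.*

*Proof.* For any set $D$ of $k$ classes, the events $\{Y\in D\}$ and $\{J\le k\}$ have the same probability. The second carries the largest values of $Z$. So for every nondecreasing $h$,

$$\mathbb E[h(Z)\mathbf 1_{Y\in D}]\le\mathbb E[h(Z)\mathbf 1_{J\le k}],$$

with equality when $k=C$. Taking $h(z)=z$ proves $y\prec m$. Taking $h=\exp$ and $D=\{1\}$, and passing to complements, gives the middle step in

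$$\sum_{j\ge2}e^{m_j}\le C\,\mathbb E[e^Z\mathbf 1_{J\ne1}]\le C\,\mathbb E[e^Z\mathbf 1_{Y\ne1}]\le S.$$

The outer steps follow from convexity of the exponential. ∎

Log-sum-exp is symmetric and convex, so the first inequality in (7) follows. The second needs three tools.

The first is the Gibbs inequality. For a finite measure $\nu$, a bounded function $X$, and a bounded $w\ge0$ with $r=\int w\,d\nu>0$,

$$\int[wX+\phi(w)]\,d\nu\le r\log\int e^Xd\nu+\phi(r), \tag{8}$$

with equality if $w$ is proportional to $e^X$. This is Jensen's inequality for $\log(re^X/w)$ under the probability measure $w\,d\nu/r$.

For the second tool, write $\operatorname{Ent}(W)=\phi(\mathbb EW)-\mathbb E\phi(W)\ge0$.

**Lemma A.2.** *Let $X_1,X_2$ be independent, and let $W$ take values in a compact subset of $(0,\infty)$. With $w_i=\mathbb E[W\mid X_i]$,*
$$\operatorname{Ent}(w_1)+\operatorname{Ent}(w_2)\le\operatorname{Ent}(W).$$

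*Proof.* Let $q=\mathbb EW$. Since $\mathbb E[w_i\log w_i]=\mathbb E[W\log w_i]$, the right side minus the left side is

$$\mathbb E\Big[W\log\frac{qW}{w_1w_2}\Big]\ge\mathbb E\Big[W-\frac{w_1w_2}q\Big]=0.$$

We used $\log z\ge1-1/z$ and the independence of $w_1,w_2$. ∎

The third tool concerns the Bethe entropy $B(\pi)=\sum_j[\phi(\pi_j)-\phi(1-\pi_j)]$. It follows from the concavity theorem of [18], and we include a direct proof.

**Lemma A.3.** *If $q\prec\pi$ are probability vectors with positive entries, then $B(q)\ge B(\pi)$.*

*Proof.* During a transfer from an entry $a$ to an entry $b\le a$, the derivative of $B$ is $\log\frac{a(1-a)}{b(1-b)}$. This is nonnegative, since $a(1-a)-b(1-b)=(a-b)(1-a-b)$ and $a+b\le1$. ∎

*Proof that $\Lambda\le G(S)$.* Define

$$\pi_j=e^{m_j-\Lambda},\qquad W=\pi_J,\qquad q_c=\mathbb E_cW,\qquad w_i=\mathbb E[W\mid Y,X_i].$$

All these quantities lie in a compact subset of $(0,1)$. Since $Y$ and $J$ are both uniform, the matrix with entries $\mathbb P(J=j\mid Y=c)$ is doubly stochastic. Hence $q\prec\pi$, and in particular $\sum_cq_c=1$.

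Write $\operatorname{Ent}_c$ for entropy under $\mathbb E_c$, and put

$$D=\sum_c\operatorname{Ent}_c(W)=\sum_c\phi(q_c)-\sum_j\phi(\pi_j).$$

**Step 1: the sorted loss.** The equality case of (8) gives

$$\Lambda=\sum_j[\pi_jm_j+\phi(\pi_j)]=\sum_c\mathbb E_c[WZ]+\sum_c\phi(q_c)-D. \tag{9}$$

**Step 2: the ideal loss.** Fix $i\in\{1,2\}$, and let

$$r=1-q_1=\mathbb E_1[1-w_i]=\sum_{c\ne1}\mathbb E_cw_i.$$

Apply (8) on two points, with weights $w_i$ and $1-w_i$:

$$\log(e^{X_i}+S)\ge w_iX_i+(1-w_i)\log S+\phi(w_i)+\phi(1-w_i). \tag{10}$$

Apply it again, to the sum of the conditional laws given $Y=c$ over $c\ne1$:

$$r\log S\ge\sum_{c\ne1}\mathbb E_c[w_iX_i+\phi(w_i)]-\phi(r). \tag{11}$$

Taking $\mathbb E_1$ in (10) and substituting (11) yields

$$G(S)\ge\sum_c\mathbb E_c[w_iX_i]+\sum_c\phi(q_c)-\sum_c\operatorname{Ent}_c(w_i)-\operatorname{Ent}_1(1-w_i). \tag{12}$$

**Step 3: averaging the partners.** We have $\mathbb E_c[w_iX_i]=\mathbb E_c[WX_i]$. Average (12) over $i=1,2$, and apply Lemma A.2 within each class, both to $W$ and to $1-W$. This gives

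$$G(S)\ge\sum_c\mathbb E_c[WZ]+\sum_c\phi(q_c)-\tfrac12D-\tfrac12\operatorname{Ent}_1(1-W).$$

Subtract (9), and use nonnegativity of entropy and Lemma A.3:

$$
2\big(G(S)-\Lambda\big)\ge D-\operatorname{Ent}_1(1-W)\ge D-\sum_c\operatorname{Ent}_c(1-W)=B(q)-B(\pi)\ge0.
$$

This proves (7), and averaging over the anchor proves (4).

*Proof of (5).* Fix $i$. Let $(\xi_k,\omega_k)$, $k\le N$, be independent copies of $(X_i,w_i)$ conditioned on $Y\ne1$, independent of everything else. Set

$$\hat S=\frac{C-1}N\sum_ke^{\xi_k},\qquad\hat r=\frac{C-1}N\sum_k\omega_k.$$

Then $\mathbb E\hat r=r$. Since $\omega_k^2\le\omega_k$, we also have $\operatorname{Var}\hat r\le(C-1)r/N\le(C-1)/N$. Apply (8) to the measure with mass $(C-1)/N$ at each sample. Taking expectations and using concavity of $\phi$,

$$\mathbb E[\hat r\log\hat S]\ge\sum_{c\ne1}\mathbb E_c[w_iX_i+\phi(w_i)]-\phi(r).$$

The variable $\log\hat S$ lies in an interval of length $2R$, so its variance is at most $R^2$. By Cauchy–Schwarz,

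$$r\,\mathbb E\log\hat S\ge\mathbb E[\hat r\log\hat S]-R\sqrt{(C-1)/N}.$$

Use these two bounds in place of (11), and use (10) with $\hat S$ in place of $S$. The law of $\hat S$ does not depend on $i$, so Step 3 gives

$$\mathbb E\,G(\hat S)\ge\Lambda-R\sqrt{(C-1)/N}.$$

Finally, $\hat S\le\sum_ke^{\xi_k}$ because $N\ge C-1$, and the $\xi_k$ are distributed as scores of true negatives. Subtracting $y_1$ and averaging over the anchor proves (5). ∎

### A.4 Proof of Theorem 4

We keep the notation of Section A.3. It suffices to show

$$\mathbb E_{\mathcal T}\log\sum_{c\in\mathcal T}e^{y_c}\le\mathbb E_1\Phi_K(X_1;m)\le G(2\kappa S). \tag{13}$$

**Lower bound.** Let $\pi^{\mathcal T}$ be the softmax of $y$ restricted to $\mathcal T$. Put $\beta_c=\mathbb E[\pi_c^{\mathcal T}\mid c\in\mathcal T]$ and $\alpha=\beta_1$. Class $1$ always belongs to $\mathcal T$, and each other class belongs with probability $\kappa$. Thus $\beta_1+\kappa\sum_{c\ne1}\beta_c=1$, so $(\alpha,\beta)$ is feasible in (6). By concavity of $\phi$,

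$$
\begin{aligned}
\mathbb E_{\mathcal T}\log\sum_{c\in\mathcal T}e^{y_c}
&=\mathbb E_{\mathcal T}\sum_{c\in\mathcal T}[\pi_c^{\mathcal T}y_c+\phi(\pi_c^{\mathcal T})]\\
&\le\beta_1y_1+\phi(\beta_1)+\kappa\sum_{c\ne1}[\beta_cy_c+\phi(\beta_c)]\le\Phi_K(y_1;y).
\end{aligned}
$$

The function $\Phi_K$ is convex, and symmetric in its vector argument. Lemma A.1 and Jensen's inequality give

$$\Phi_K(y_1;y)\le\Phi_K(y_1;m)\le\mathbb E_1\Phi_K(X_1;m).$$

**Upper bound.** Let $(\alpha,\beta)$ be feasible. Since $\alpha\le1$, we have $\sum_j\beta_j\ge1\ge\beta_1$. We can therefore write $\beta=\beta'+\beta''$, with both parts nonnegative, $\sum_j\beta_j'=1$ and $\beta_1''=0$. With $\theta=\kappa/(1-\kappa)$, the constraint becomes $\alpha+\theta\sum_{j\ge2}\beta_j''=1$.

The function $\phi$ is subadditive, so the objective in (6) is at most

$$
\kappa\sum_j[\beta_j'm_j+\phi(\beta_j')]+(1-\kappa)\Big(\alpha a+\phi(\alpha)+\theta\sum_{j\ge2}[\beta_j''m_j+\phi(\beta_j'')]\Big).
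$$

Applying (8) with $r=1$ to each part gives

$$\Phi_K(a;m)\le\kappa\Lambda+(1-\kappa)\log\Big(e^a+\theta\sum_{j\ge2}e^{m_j}\Big).$$

By (7), Lemma A.1 and concavity of $G$,

$$\mathbb E_1\Phi_K(X_1;m)\le\kappa G(S)+(1-\kappa)G(\theta S)\le G(2\kappa S).\qquad∎$$

### A.5 Proof of Theorem 5

Block means are nonincreasing, so the maximum in (6) may be restricted to nonincreasing $\beta$. For such $\beta$, put $h(v)=\kappa C\beta_{\lceil Cv\rceil}$ on $(0,1)$. This function is nonnegative and nonincreasing, is bounded by $\kappa C\le K$, and has integral at most $1$. Consequently

$$h(v)\le\min\{K,1/v\}\le\sqrt{K/v}.$$

**Convexity.** Let $a$ be the positive score, and let $z_1,\dots,z_n$ be the averaged scores of the negative pairs. Put $h_i=\int_{(i-1)/n}^{i/n}h$. Then $\kappa\sum_j\beta_j\hat m_j=\sum_ih_iz_{(i)}$, where the $z_{(i)}$ are in decreasing order. The $h_i$ are nonincreasing, so the rearrangement inequality gives

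$$
\Phi_K(a;\hat m)-a=\max_{\alpha,\beta,\varsigma}\Big\{\sum_ih_i(z_{\varsigma(i)}-a)+(1-\kappa)\phi(\alpha)+\kappa\sum_j\phi(\beta_j)\Big\}, \tag{14}
$$

where $\varsigma$ ranges over permutations. This is a maximum of affine functions of the scores, and hence is convex.

**Approximation.** Consider a law on $[-R,R]$ with survival function $F$, nonincreasing quantile function $Q$ and block means $m$. We have $Q(v)>z$ exactly when $v<F(z)$, up to a null set. By Fubini's theorem,

$$\kappa\sum_j\beta_jm_j=\int_0^1hQ=-R\int_0^1h+\int_{-R}^R\int_0^{F(z)}h(v)\,dv\,dz.$$

For two such laws, taking the maximum over $(\alpha,\beta)$ gives

$$
|\Phi_K(a;m)-\Phi_K(a;m')|\le\int_{-R}^R\Big|\int_{F(z)}^{F'(z)}\min\{K,1/v\}\,dv\Big|\,dz. \tag{15}
$$

Let $F$ be the survival function of $Z$, and let $F'$ be its empirical counterpart. The inner term is at most $2\sqrt K\,|\sqrt{F'(z)}-\sqrt{F(z)}|$. When $F(z)>0$, the binomial variance gives

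$$\mathbb E\big|\sqrt{F'(z)}-\sqrt{F(z)}\big|\le\frac{\mathbb E|F'(z)-F(z)|}{\sqrt{F(z)}}\le\frac1{\sqrt n}.$$

When $F(z)=0$, the difference vanishes almost surely. The expectation of (15) is thus at most $4R\sqrt{K/n}$, for every anchor and positive. ∎

### A.6 Proof of Proposition 6

Fix an anchor. Let $F$ and $F'$ be the survival functions of $Z$ when the negative pair's class is uniform and is drawn from $\rho$, respectively. Then $e^{-\eta}F\le F'\le e^\eta F$. Using the bound $1/v$ in (15), the corresponding values of $\Phi_K$ differ by at most $2R\eta$.

Inequalities (7) and (13) hold for the block means of $F$, for every anchor and anchor class. Moreover,

$$\frac1{C-1}\le e^{2\eta}\frac{\rho(c')}{1-\rho(c)}\qquad\text{for all }c'\ne c,$$

so $S/(C-1)\le e^{2\eta}\,\mathbb E_{p_c^-}e^{s(x,x^-)}$. Substitute this bound and average over anchors drawn according to $\rho$. ∎

### A.7 Proof of Theorem 7

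In (14), $h_i\ge0$, $\sum_ih_i\le1$ and $|z_i-a|\le2R$. The batch loss therefore takes values in a fixed interval of length $4R$.

As a function of the embeddings, each expression in that maximum is a constant plus

$$\sum_ih_i\,f(x)^\top\Big(\frac{f(u_{\varsigma(i)})+f(u^+_{\varsigma(i)})}2-f(x^+)\Big).$$

On the product of balls of radius $\sqrt R$, its gradient has squared norm at most $4R+R+\frac R2\sum_ih_i^2\le6R$. The batch loss is thus $\sqrt{6R}$-Lipschitz in the concatenated embeddings.

We use two standard results. Composition with an $L$-Lipschitz function multiplies the coordinatewise Rademacher complexity by at most $\sqrt2L$ [12]. For a loss class with range of length $b$ and unnormalized empirical Rademacher complexity $\mathcal R$, each one-sided uniform deviation is at most $2\mathcal R/T+3b\sqrt{\log(2/\delta)/(2T)}$ with probability at least $1-\delta$ [13, Theorem 3.3].

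Applying these to both sides, with probability at least $1-\delta$ the average batch loss differs from $L^n_{{\rm Sort},K}$, uniformly on $\mathcal F$, by at most

$$\varepsilon_T=\frac{2\sqrt{12R}\,\mathcal R_{\mathcal S}(\mathcal F)}T+12R\sqrt{\frac{\log(4/\delta)}{2T}}.$$

On this event, Theorems 3–5 give, for every $f\in\mathcal F$,

$$
\begin{aligned}
L^\mu_{{\rm Sup},K}(\hat f)&\le L^n_{{\rm Sort},K}(\hat f)+4R\sqrt{K/n}\\
&\le L^n_{{\rm Sort},K}(f)+4R\sqrt{K/n}+2\varepsilon_T\\
&\le\widetilde L^N_{\rm Unbiased}(f)+8R\sqrt{K/n}+2\varepsilon_T.\qquad∎
\end{aligned}
$$

### A.8 Proof of Theorem 8

The score $\psi(x)^\top\Theta\psi(x')$ is linear in $\Theta$, and $\|f_\Theta(x)\|^2\le R$. By (14), the batch loss is convex in $\Theta$. A subgradient is the symmetric part of

$$\sum_ih_i\,\psi(x)\Big(\frac{\psi(u_{\varsigma(i)})+\psi(u^+_{\varsigma(i)})}2-\psi(x^+)\Big)^{\!\top},$$

evaluated at a maximizer in (14). Its Frobenius norm is at most $2$.

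Consider a convex objective on a closed convex set that contains the origin and lies in the ball of radius $R$, with stochastic subgradients of norm at most $L$. Projected stochastic subgradient descent from the origin, with step size $R/(L\sqrt T)$, has expected suboptimality at most $RL/\sqrt T$ at its average iterate [17, Theorem 14.8 and Section 14.4.1]. Hence

$$\mathbb E\,L^n_{{\rm Sort},K}(f_{\bar\Theta})\le\min_{f\in\mathcal F_{\rm lin}}L^n_{{\rm Sort},K}(f)+2R/\sqrt T.$$

The bound now follows from Theorems 3–5, as in Section A.7. The remainder is at most $\varepsilon$ for $n=\lceil256KR^2/\varepsilon^2\rceil$ and $T=\lceil16R^2/\varepsilon^2\rceil$.

Each step sorts $n$ numbers, solves the piecewise linear equation for $\lambda$, and projects onto the feasible set. The projection sets negative eigenvalues to zero and rescales if the Frobenius norm exceeds $R$. All these operations take polynomial time. ∎
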